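# Exact Structure Discovery in Bayesian Networks with Two Subcubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Parviainen and Koivisto (2009) proved that an optimal Bayesian network on $n$ nodes can be found in time $[2^n(3/2)^p+2^pF]\,n^{O(1)}$ and space $2^n(3/4)^p n^{O(1)}$, for any $p=0,1,\ldots,\lfloor n/2\rfloor$, when each node has a downward closed family of at most $F$ possible parent sets. We give a short proof of this theorem. After one guess, the search is confined to two subcubes of the subset lattice, and each subcube is an ordinary instance on fewer nodes. No partial orders or sparse dynamic programming are needed. The argument gives the smaller time bound $[2^n(4/3)^p+(16/9)^pF]\,n^{O(1)}$ in the same space, and it applies to any parent set families that can be listed efficiently.

## 1 INTRODUCTION

A highest-scoring Bayesian network on $n$ nodes can be found by dynamic programming over node subsets in time and space $2^n n^{O(1)}$ (Ott and Miyano, 2003; Silander and Myllymäki, 2006). As memory is the first resource to run out, it is natural to ask how much time it costs to save some. The main theorem of Parviainen and Koivisto (2009, Theorem 15), stated below as Theorem 4, gives an answer. Its distinctive feature is that the number of possible parent sets, $F$, is *added* to the size of the dynamic programming table in each run, rather than multiplied by it.

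Most of the original proof is spent on this feature. The linear orders on the nodes are covered by $2^p$ partial orders, and the dynamic program visits only the ideals (initial sets) of one partial order at a time. The usual recurrence for the best parent sets leads out of this family, so a more general recurrence is derived. Each ideal is then assigned a "tail" of parent sets, defined through its maximal elements. One must show that the new recurrence stays among the ideals, that different tails are disjoint, and that the possible parent sets within a tail can be listed quickly (Lemmas 10–14 and Proposition 2 there). The journal version extends this method to arbitrary partial orders (Parviainen and Koivisto, 2013).

We avoid these steps by keeping the search space in the shape of a cube. Fix $2k$ nodes and guess which $k$ of them come first. Until the early nodes have all been placed, the late ones can be ignored. Afterwards, the early nodes are available as parents to every remaining node, so they can be erased from all parent sets. In both phases we face an ordinary instance on $n-k$ nodes, obtained by reading the input once, and the usual recurrence applies unchanged. Sections 2 and 3 give the complete proof. Sections 4 and 5, which the proof does not use, treat smaller space and parallelization.

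The ingredients have precedents. Guessing the first half of an order goes back to Gurevich and Shelah (1987). Parviainen and Koivisto (2009, Section 3) split the *entire* node set in two, which takes too many guesses to prove the theorem. Splitting only some of the nodes amounts to a two-bucket order in the sense of Koivisto and Parviainen (2010). Indeed, for downward closed families, the bound of our Theorem 3 also follows by applying the general partial order algorithm of Parviainen and Koivisto (2013) to such orders. Subproblems in which some nodes are freely available as parents also occur in heuristic search (Yuan and Malone, 2013; Fan et al., 2014). Our contribution is the proof: for this choice of guess, the general algorithm and its analysis can be replaced by the single identity (2) below.

Better tradeoffs are now known for permutation problems whose local costs are cheap to evaluate (Ameli et al., 2026; Dallant and Kozma, 2026; Andoni et al., 2026). Here a local cost is a maximum over up to $F$ parent sets, so applying those results as a black box makes $F$ multiplicative.

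## 2 PRELIMINARIES

We state the problem, recall the classical algorithm, and specify how the input is accessed. Everything in this section is standard.

### 2.1 The Problem

Let $N$ be a set of $n$ nodes. Each node $v$ has a family $\mathcal F_v$ of at most $F$ possible parent sets $Z\subseteq N\setminus\{v\}$, each with a real score $f_v(Z)$. We put $f_v(Z)\doteq-\infty$ for all other $Z\subseteq N$. A directed acyclic graph (DAG) on $N$ with parent sets $A_v$ has score $\sum_v f_v(A_v)$. The task is to find an *optimal* DAG, that is, one of maximum score.

### 2.2 The Classical Algorithm

For a function $h$ on the subsets of a set $D\subseteq N$, write
$$\hat h(X)\doteq\max_{Z\subseteq X}h(Z).$$
Since every proper subset of $X$ misses some $u\in X$, we have the recurrence of Ott and Miyano (2003),
$$\hat h(X)=\max\Big\{h(X),\ \max_{u\in X}\hat h(X\setminus\{u\})\Big\},\tag{1}$$
where an empty maximum is $-\infty$. It turns a table of $h$ into a table of $\hat h$ in time and space $2^{|D|}n^{O(1)}$.

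The *order graph* (see Yuan and Malone, 2013) has the subsets of $N$ as its vertices. For each $Y$ and each $v\notin Y$, it has an edge from $Y$ to $Y\cup\{v\}$ of weight $\hat f_v(Y)$. We call a path from $\emptyset$ to $N$ *full*.

**Lemma 1** *Take a heaviest full path. For each of its edges $Y\to Y\cup\{v\}$, give $v$ a highest-scoring parent set contained in $Y$. The result is an optimal DAG.*

**Proof:** Full paths correspond to linear orders on $N$. Given an order, the nodes may choose parents among their predecessors independently, and no cycle arises. Thus the weight of the path is the best score of a DAG whose arcs all point forward in the order, and the stated choice attains it. Finally, every DAG has an order in which all its arcs point forward. □

Once its weights are known, a subgraph of the order graph with $M$ vertices can be searched for a heaviest full path in time and space $Mn^{O(1)}$: visit the vertices by increasing cardinality, and record for each the best weight of a path from $\emptyset$ and the last edge of that path.

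### 2.3 Access to the Input

We only need to *scan* the input, that is, to list the members of each $\mathcal F_v$ with their scores in time $Fn^{O(1)}$ and polynomial working space. This is possible in both settings of Parviainen and Koivisto (2009).

If the scores are given explicitly, we read them; the space bounds then refer to space in addition to the input. If they are given implicitly, then each $f_v(Z)$ can be evaluated in polynomial time, which also decides whether $Z\in\mathcal F_v$. A downward closed family (one that contains all subsets of its members) is then listed by depth-first search from $\emptyset$. Number the nodes, extend a set only by nodes larger than all its elements, and backtrack on leaving the family. Every member is reached exactly once and causes at most $n$ evaluations.

## 3 THE TWO-SUBCUBE SCHEME

For $L\subseteq U\subseteq N$, the *subcube* $[L,U]$ is the subgraph of the order graph induced by the sets $Y$ with $L\subseteq Y\subseteq U$. Its *dimension* is $|U\setminus L|$. We first observe that a subcube is the order graph of a smaller instance, obtained by discarding the parent sets not contained in $U$ and erasing $L$ from the others.

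**Lemma 2** *The weights of a subcube of dimension $d$ can be computed in time $(2^d+F)\,n^{O(1)}$ and space $2^dn^{O(1)}$.*

**Proof:** Let the subcube be $[L,U]$. For $v\in U\setminus L$ and $X\subseteq U\setminus L$, define
$$h_v(X)\doteq\max\{f_v(Z): Z\setminus L=X\}.$$
One scan tabulates these functions: start with all entries at $-\infty$, and for each $Z\in\mathcal F_v$ with $Z\subseteq U$, raise the entry $h_v(Z\setminus L)$ to $f_v(Z)$ if it is smaller. Since $Z\subseteq L\cup X$ if and only if $Z\setminus L\subseteq X$, the required weights are
$$\hat f_v(L\cup X)=\hat h_v(X).\tag{2}$$
They are computed by (1) with $D=U\setminus L$. □

Now fix an integer $k$ with $0\le k\le n/2$ and any set $S$ of $2k$ nodes.

**Algorithm 1**

1. For each $T\subseteq S$ with $|T|=k$, reusing the same space:

   (a) let $U\doteq T\cup(N\setminus S)$, and compute the weights of $[\emptyset,U]$ and $[T,N]$;

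   (b) find a heaviest full path in the union of these two subcubes, and keep it if it is the best so far.

2. Using one more scan, turn the kept path into a DAG as in Lemma 1.

**Theorem 3** *If the input can be scanned, then Algorithm 1 finds an optimal DAG in time $4^k(2^{n-k}+F)\,n^{O(1)}$ and space $2^{n-k}n^{O(1)}$.*

**Proof:** Consider a heaviest full path of the order graph. It adds one node at a time, so it visits a set $Y$ with $|Y\cap S|=k$. In the round with $T=Y\cap S$ we have $T\subseteq Y\subseteq U$. The path therefore lies in $[\emptyset,U]$ up to $Y$, and in $[T,N]$ from $Y$ on. Hence step 1 finds a heaviest full path of the order graph, and Lemma 1 applies.

There are $\binom{2k}{k}\le4^k$ rounds. Both subcubes have dimension $n-k$, so by Lemma 2 each round takes time $(2^{n-k}+F)\,n^{O(1)}$ and space $2^{n-k}n^{O(1)}$. □

The main theorem follows by choosing $k$.

**Theorem 4 (Parviainen and Koivisto 2009)** *Suppose that every $\mathcal F_v$ is downward closed and has at most $F$ members. Then, for any $p=0,1,\ldots,\lfloor n/2\rfloor$, an optimal DAG can be found in time $[2^n(3/2)^p+2^pF]\,n^{O(1)}$ and space $2^n(3/4)^pn^{O(1)}$.*

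**Proof:** By Section 2.3, the input can be scanned. Let $k$ be the integer with $(4/3)^p\le2^k<2(4/3)^p$; then $0\le k\le p\le n/2$. Theorem 3 gives space $2^n(3/4)^pn^{O(1)}$ and time
$$\big[2^n(4/3)^p+(16/9)^pF\big]\,n^{O(1)}.\tag{3}$$
This suffices, as $4/3<3/2$ and $16/9<2$. □

The original paper deduces that the term involving $F$ can be dropped when the indegrees are at most $0.238n$. The bound (3) allows somewhat more.

**Corollary 5** *Suppose that the possible parent sets are those of size at most $\alpha n$, where $\alpha\le0.296$. Then, for any $p=0,1,\ldots,\lfloor n/2\rfloor$, an optimal DAG can be found in time $2^n(3/2)^pn^{O(1)}$ and space $2^n(3/4)^pn^{O(1)}$.*

**Proof:** Let $H$ be the binary entropy function. We use the standard estimate $\sum_{i\le\beta n}\binom ni\le2^{H(\beta)n}$, valid for $0<\beta\le1/2$. As $H(0.296)<0.877<\frac12\log_2\frac{27}{8}$, we may take $F\le(27/8)^{n/2}\le2^n(27/32)^p$. Thus $(16/9)^pF\le2^n(3/2)^p$ in (3). □

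## 4 LESS SPACE BY RECURSION

Theorem 3 stops at space $2^{n/2}n^{O(1)}$. Halving the fixed set repeatedly, in the manner of Gurevich and Shelah (1987), removes this limit. The parent sets are still handled by Lemma 2 alone.

**Theorem 6** *If the input can be scanned, then the time and space bounds of Theorem 3 can be achieved for every $k=0,1,\ldots,n$.*

**Proof:** We may assume $k\ge1$. This time let $S$ consist of $k$ nodes, and put $R\doteq N\setminus S$. The *slice* of $T\subseteq S$ consists of the $2^{n-k}$ sets $Y$ with $Y\cap S=T$.

For $L\subsetneq U\subseteq S$ we describe a procedure $E(L,U)$. It receives a value $a(X)$ for each $X$ in the slice of $L$. For each $Y$ in the slice of $U$, it returns the maximum of $a(X)$ plus the weight of a path from $X$ to $Y$, over all such $X$ and paths, together with a maximizing path. Calling $E(\emptyset,S)$ with $a(\emptyset)=0$ and all other values $-\infty$ solves the problem.

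Let $m\doteq|U\setminus L|$. If $m=1$, all the paths in question lie in the subcube $[L,U\cup R]$, of dimension $n-k+1$. We compute its weights by Lemma 2 and search it as in Section 2.2, starting from the values $a(X)$.

If $m\ge2$, each of the paths meets the slice of some $T$ with $L\subsetneq T\subsetneq U$ and $|T\setminus L|=\lfloor m/2\rfloor$. For each such $T$ in turn, we feed the output of $E(L,T)$ to $E(T,U)$ and concatenate the paths, keeping the best result for each $Y$.

A call at depth $i$ has $m\le\lceil k/2^i\rceil$ and makes at most $2^{m+1}$ calls. So the depth is at most $d\doteq\lceil\log_2k\rceil$, and the number of calls at any one depth is at most
$$\prod_{i=0}^{d-1}2^{k/2^i+2}\le4^k4^d\le4k^2\,4^k.$$
Each call costs time $(2^{n-k}+F)\,n^{O(1)}$, if we exclude its subcalls and include merging its output into that of its caller. At most $d+1$ calls are active at once, each in space $2^{n-k}n^{O(1)}$. □

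For polynomial $F$ and $s=n-k$, this is time $2^{2n-s}n^{O(1)}$ in space $2^sn^{O(1)}$. Thus the divide and conquer bounds of Parviainen and Koivisto (2009, Theorem 4 and Corollary 5) and their main theorem all follow from one formula.

## 5 ON PARALLELIZATION

The rounds of Algorithm 1 are independent and communicate only to select the best path. With $k$ as in the proof of Theorem 4, they can be run on $O((16/9)^p)$ processors, each using time $[2^n(3/4)^p+F]\,n^{O(1)}$ and space $2^n(3/4)^pn^{O(1)}$. The original pairwise scheme attains the same bounds per processor with $2^p$ processors.
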